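# Tight Asymptotic Approximation Ratios for Online Bin Packing with Three and Four Known Item Sizes

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study online bin packing when the item sizes come from a set that is known in advance. For two sizes, the best asymptotic approximation ratio that can be guaranteed for every set is known to be 4/3. We prove that it is exactly 3/2 for three sizes and exactly 217/141 for four sizes. Thus the lower bounds of Yao and van Vliet are the best possible for these numbers of sizes. Our algorithms belong to the class max-linear of Fujiwara, Wanikawa, and Yamamoto. We also show that their algorithm DAR cannot guarantee either ratio, whatever its parameter is.

***key words:*** *bin packing problem, online algorithm, competitive analysis, few item sizes*

## 1. Introduction

In the online bin packing problem, items with sizes in $(0,1]$ arrive one at a time. Each item must be put irrevocably into a bin of capacity one before the next item is seen. Write $ALG(I)$ for the number of bins that an algorithm uses on an input $I$, and $OPT(I)$ for the minimum possible number. The *asymptotic approximation ratio* is

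$$R_{ALG}=\lim_{N\to\infty}\sup\left\{\frac{ALG(I)}{OPT(I)}\;\middle|\;OPT(I)\ge N\right\}.$$

Suppose that all sizes belong to a finite set $S$ that is known to the algorithm. Let $R(S)$ be the infimum of $R_{ALG}$ over all online algorithms for $S$, and let

$$R_d=\sup\{R(S)\mid |S|\le d\}.$$

In other words, $R_d$ is the strongest lower bound that can be proved with $d$ fixed sizes. Gutin, Jensen, and Yeo [2] showed that $R_2=4/3$. To our knowledge, no further value has been determined.

Fujiwara, Wanikawa, and Yamamoto [1] introduced the class *max-linear* of online algorithms and gave a formula for their ratios on *complement-closed* sets of sizes. By tuning an algorithm in this class, called DAR, they obtained $R(\{\frac34,\frac24,\frac14\})\le\frac{16}{13}$. We ask how far this approach can go when the sizes are arbitrary.

### 1.1 Our Contribution

We prove that

$$R_3=\frac32\qquad\text{and}\qquad R_4=\frac{217}{141}\approx1.53901 .$$

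Our new results are the following.

- Every known set of three sizes admits a max-linear algorithm with ratio at most $3/2$. Every known set of four sizes admits one with ratio at most $217/141$ (Theorem 1). The sets need not be complement-closed.
- On certain complement-closed sets of three and four sizes, DAR has ratio at least $32/21-\varepsilon$ and $21/13-\varepsilon$, respectively, for every choice of its parameter (Theorem 3). Here $\varepsilon>0$ is arbitrary, $32/21\approx1.5238$, and $21/13\approx1.6154$.

Hence, in the worst case over three or four sizes, class max-linear is as strong as the class of all online algorithms, whereas DAR is not. We do not claim that our algorithms attain $R(S)$ for each individual set $S$.

### 1.2 Related Work

The inequality $R_3\ge3/2$ is due to Yao [5], and $R_4\ge217/141$ is the four-size case of the bound of van Vliet [6]. We include a short proof by the weighting method of Balogh, Békési, and Galambos [7], in a form that also covers complement-closed sets (Theorem 2). Further results for two sizes appear in [3], [4].

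For general sets of three or four sizes, the best earlier upper bound that we know is the one for unrestricted sizes. It is $1.57829$, by Balogh et al. [8], and a recent preprint lowers it to $1.57822$ [10]. The best lower bound that we know for unrestricted sizes is $1.54278$ [9].

Our algorithms pack a fixed fraction of the items in small groups that can share a bin with larger items. This idea comes from the refinements of HARMONIC [11]–[13], and our boxes resemble the containers of [8]. Distributing each size among groups in fixed proportions, and evaluating the result on single bins, follow [1].

## 2. Item Sizes and Online Algorithms

### 2.1 Item Sizes

A size is *large* if it exceeds $\frac12$, *medium* if it lies in $(\frac13,\frac12]$, and *small* otherwise. Large and medium items are called *big*. Put $K_x=\lfloor1/x\rfloor$. We often use the facts that, for integers $m\ge0$ and $N\ge1$,

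$$\frac1{K_x}<\Bigl(1+\frac1{K_x}\Bigr)x,\qquad\text{and}\qquad mx\le\frac1N\ \Rightarrow\ m\le \frac{K_x}N. \tag{1}$$

A vector $\boldsymbol n=(n_x)_{x\in S}$ records the number of items of each size, and $|\boldsymbol n|=\sum_x xn_x$. It is a *pattern* if $|\boldsymbol n|\le1$, and a *full* pattern if $|\boldsymbol n|=1$. The set $S$ is *complement-closed* if every pattern can be extended to a full one. This holds when, for some integer $B$, the set $S$ contains $1/B$ and consists of multiples of $1/B$.

### 2.2 Online Algorithms Described by Plans

An online algorithm is *max-linear* [1] if its number of bins depends only on $\boldsymbol n$ and differs by a bounded amount from the maximum of finitely many linear functions of $\boldsymbol n$.

**Definition 1.** *Expressions, with their heights and values, are built as follows.*

- *A* leaf *$r[m\times x]$, with a real* rate *$r\ge0$ and an integer $m\ge0$, has height $mx$ and value $rn_x$. We abbreviate $r[1\times x]$ to $r[x]$.*
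- *A* sum *$E+E'$ has the maximum of the two heights and the sum of the two values.*
- *A* join *$E\vee E'$ has the sum of the two heights and the maximum of the two values.*

*A* plan *is an expression of height at most one in which, for each $x\in S$, the products $rm$ of the leaves of size $x$ add up to one. Its value is denoted by $F(\boldsymbol n)$. Its* ratio *is the maximum of $F$ over all patterns.*

The next lemma plays the role of Theorem 1 of [1].

**Lemma 1.** *A plan of ratio at most $\rho$ yields a max-linear online algorithm with $R_{ALG}\le\rho$.*

*Proof.* Delete the leaves with $rm=0$. This does not increase $F$. Send the $i$-th item of size $x$ to the first leaf $r[m\times x]$ that has received fewer than $rmi$ items. Such a leaf exists, because only $i-1$ items have been sent. Every leaf receives fewer than $rmn_x+1$ items, and hence $rmn_x+O(1)$ items.

Each node of the expression keeps a list of *boxes*. A leaf fills its boxes one after another with $m$ items each. A new box of a child of a sum is put into a new box of the sum. The $i$-th box of a child of a join is put into the $i$-th box of the join, which is created if necessary. The boxes of the root are the bins.

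The load of a box never exceeds the height of its node, so the packing is feasible. Numbers of boxes are added at sums and maximized at joins. Thus the number of bins depends only on $\boldsymbol n$ and equals $F(\boldsymbol n)+O(1)$. The function $F$ is a maximum of linear functions, and so it is subadditive. Summing over the bins of an optimal packing gives $F(\boldsymbol n)\le\rho\cdot OPT$. □

### 2.3 Splitting a Size

Fix a target $\rho\in\{\frac32,\frac{217}{141}\}$. Let $x\le\frac12$, let $c\ge0$ be an integer with $cx<\frac12$, and let $\frac1{K_x+1}\le w_x\le\frac1{K_x}$. To *split $x$ with count $c$ and weight $w_x$* means to give it the two leaves $b_x[K_x\times x]$ and $r_x[c\times x]$, where

$$b_x=\frac{1-c\rho w_x}{K_x-c},\qquad r_x=\rho w_x-b_x .$$

Both rates are nonnegative, since $c\rho w_x<1\le K_x\rho w_x$. They satisfy $K_xb_x+cr_x=1$. For a vector $\boldsymbol v$ we write $b(\boldsymbol v)=\sum_x b_xv_x$, and likewise $r(\boldsymbol v)$ and $w(\boldsymbol v)$.

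We use only weights with $w(\boldsymbol v)\le1$ for all patterns $\boldsymbol v$ of the split sizes. The *standard* weights are $w_x=x$. For two sizes $t>u$ such that $K_t+1$ divides $K_u$, we may also use the *rounded* weights $w_t=1/(K_t+1)$ and $w_u=1/K_u$. Indeed, a pattern with $j$ items $t$ and $m$ items $u$ has $m<(K_u+1)(1-jw_t)$. Since $K_u(1-jw_t)$ is an integer, $m\le K_u(1-jw_t)$.

Define

$$\beta(K,c)=\frac{K+1-c\rho}{(K+1)(K-c)} .$$

**Lemma 2.** *Let $x$ be split with count $c$.*

(a) *If $0\le c'\le c$, then $b_x\le\beta(K_x,c')\le1/K_x$.*

(b) *If $K'\ge3c'\ge3$, $K_x\ge mK'$, and $c\ge mc'$ for an integer $m\ge1$, then $mb_x\le m\beta(mK',mc')\le\beta(K',c')$.*

(c) *If $c=1$, then $b_x<x+(2-\rho)/(K_x^2-1)$.*

(d) *If $w_x=x$ and $c=\lfloor\theta/x\rfloor\ge c'\ge2$ with $\theta<\frac12$, then*

$$\frac{b_x}{x}\le\frac{1-\rho\theta c'/(c'+1)}{1-\theta}\le1 .$$

*The middle expression is nonincreasing in $\theta$.*

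*Proof.* The number $b_x$ is nonincreasing in $w_x$. It is also nonincreasing in $c$, because $b_x=\rho w_x-(K_x\rho w_x-1)/(K_x-c)$. This gives (a).

The derivative of $\beta(K,c)$ in $K$ is nonpositive when $\rho c(2K+1-c)\le(K+1)^2$. This holds for $K\ge3c$, since the left side is then at most $\frac59\rho(K+1)^2$. Moreover,

$$m\beta(mK',mc')=\frac{1-\rho mc'/(mK'+1)}{K'-c'}$$

decreases in $m$. This gives (b).

Part (c) follows from $\beta(K,1)=\frac1{K+1}+\frac{2-\rho}{K^2-1}$.

For (d), put $z=(c+1)x\in(\theta,1)$ and $a=\rho c'/(c'+1)\ge1$. From $K_x>1/x-1$ we get $b_x/x\le(1-az)/(1-z)$. This function is nonincreasing in $z$ and equals one at $z=0$. □

Let $\gamma(c)=c\beta(3c,c)=\frac12\bigl(1-\frac{\rho c}{3c+1}\bigr)$, which decreases in $c$. For $\rho=217/141$ we have $\rho-1>0.5390$ and $3\rho-4>0.6170$. Table 1 lists the other constants that we need.

**Table 1** Upper bounds for $\rho=217/141$.

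| Quantity | Bound | Quantity | Bound | Quantity | Bound |
|---|---|---|---|---|---|
| $\gamma(1)$ | 0.3077 | $\gamma(16)$ | 0.2488 | $\beta(5,2)$ | 0.1624 |
| $\gamma(2)$ | 0.2802 | $\beta(4,1)$ | 0.2308 | $\beta(7,2)$ | 0.1231 |
| $\gamma(3)$ | 0.2692 | $\beta(5,1)$ | 0.1859 | $\beta(8,2)$ | 0.1097 |
| $\gamma(4)$ | 0.2633 | $\beta(6,1)$ | 0.1561 | $\beta(10,2)$ | 0.0901 |
| $\gamma(6)$ | 0.2570 | $\beta(4,2)$ | 0.1922 | $\beta(25,8)$ | 0.0310 |

## 3. Theorem for Three and Four Item Sizes

**Theorem 1.** *Let $S\subset(0,1]$ be known in advance. If $|S|\le3$, then some max-linear online algorithm has $R_{ALG}\le3/2$. If $|S|\le4$, then some max-linear online algorithm has $R_{ALG}\le217/141$.*

### 3.1 An Example of a Plan

For $(L,s,u)=(0.51,0.34,0.15)$, algorithm HARMONIC has ratio $5/3$. Consider instead the plan

$$\tfrac18[6\times u]+\Bigl(\tfrac14[s]\vee\tfrac14[L]\Bigr)+\Bigl(\bigl(\tfrac38[2\times s]+\tfrac34[L]\bigr)\vee\tfrac18[2\times u]\Bigr).$$

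The maximal patterns $(n_L,n_s,n_u)$ are $(0,0,6)$, $(0,1,4)$, $(0,2,2)$, $(1,0,3)$, and $(1,1,1)$. Their values are $\frac32,\frac54,\frac32,\frac{11}8,\frac32$, so the ratio is $3/2$.

Here a bin with two items $u$ can be completed either by two items $s$ or by one item $L$. Algorithm DAR lacks this freedom, because it fixes the intended pattern of each bin when it opens the bin.

### 3.2 Proofs for One Small Size or One Large Size

**Lemma 3.** (a) *If $S$ has no large size, or no size at most $\frac14$, then it has a plan of ratio at most $3/2$.*

(b) *If $S$ has a plan of ratio at most $\rho$, then so does $S\cup\{L\}$ for any $L\ge\frac23$.*

*Proof.* (a) Use the harmonic plan $\sum_x\frac1{K_x}[K_x\times x]$. A pattern without a large item has value at most $3/2$ by (1). If all sizes exceed $\frac14$, then a large item has at most one companion, of value at most $\frac12$.

(b) Add the leaf $1[L]$. If $\boldsymbol v$ fits with $L$, then $3\boldsymbol v$ is a pattern. Hence $1+F(\boldsymbol v)\le1+\rho/3\le\rho$. □

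**Lemma 4.** *Suppose that $S$ has exactly one small size $u$, that $u\le\frac14$, and that all large sizes are below $\frac23$. If $S$ has at most one medium size, then it has a plan of ratio at most $3/2$. If $S$ has two medium sizes and one large size, then it has a plan of ratio at most $217/141$.*

*Proof.* Without a medium size, the harmonic plan suffices by (1). Otherwise let $\rho$ be the claimed bound, and put $K=K_u$, $\sigma=\rho/4$, and $f=1-2\sigma$. Let $s_1$ be the smallest medium size and $s_2$ the other one, if it exists. Put $c_i=\lfloor(1-2s_i)/u\rfloor\le K/3$.

If $s_2$ exists and $c_2\ge K/8$, let $c=c_2$. Otherwise let $c=c_1$, and call $s_2$ *passive* if it exists. Split $u$ with count $c$ and weight $1/K$. We claim that

$$c_1b_u\le\tfrac32\rho-2. \tag{2}$$

Put $q=c/K\le\frac13$, so that $Kb_u=(1-\rho q)/(1-q)$. If $c=c_1$, then $c_1b_u=q(1-\rho q)/(1-q)$. This function increases on $[0,\frac13]$, and its value at $\frac13$ is $\frac12-\frac\rho6\le\frac32\rho-2$. Otherwise $q\ge\frac18$ and $\rho=217/141$, so $c_1b_u\le(8-\rho)/21<\frac32\rho-2$. This proves (2).

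Give each medium size $s$ the leaves $f[s]$ and $\sigma[2\times s]$. Give each large size $L$ the leaves $f[L]$ and $2\sigma[L]$. Form two joins.

- The first joins the sum of the leaves $f[s]$, over those $s$ that fit with some large size, to the sum of the leaves $f[L]$, over those $L$ that fit with some medium size. Its height is at most one, because there is only one medium size or only one large size.
- The second joins $r_u[c\times u]$ to the sum of all leaves $2\sigma[L]$ and of the leaves $\sigma[2\times s]$ with $s$ not passive. Its height is at most one by the choice of $c$ and by $L<\frac23$.

The plan is the sum of these joins and of all remaining leaves. A pattern with $n_M$ medium items, of which $n_P$ are passive, $n_L$ large items, and $m$ items $u$ has value

$$f\max\{n_M,n_L\}+\max\{\sigma n_M+2\sigma n_L+b_um,\ \ \sigma n_P+\rho m/K\}.$$

The following table bounds this value for each term of the last maximum.

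| Big items | Bound on $m$ | First term | Second term |
|---|---|---|---|
| none | $K$ | $1$ | $\rho$ |
| one large | $K/2$ | $3/2$ | $1$ |
| large and medium | $c_1/2$ | $1+\sigma+c_1b_u/2$ | $1-\sigma+\rho/6$ |
| two medium, $n_P\le1$ | $c_1$ | $2-2\sigma+c_1b_u$ | $2-3\sigma+\rho/3$ |
| two passive | $c_2$ | $2-2\sigma+c_1b_u$ | $2-2\sigma+\rho/8$ |
| one medium, not passive | $5K/6$ | $1-\sigma+5/6$ | $1+\rho/3$ |
| one passive | $3K/5$ | $1-\sigma+3/5$ | $1-\sigma+3\rho/5$ |

The bound $5K/6$ follows from (1) and $K\ge4$. In the last row, $2mu\le1+(1-2s_2)$ gives $2m\le K+c_2+1\le K+\lceil K/8\rceil$. This yields $m\le3K/5$ for $K\ge10$, and $m\le\lceil K/2\rceil\le3K/5$ for $4\le K\le9$.

By (2), every entry is at most $\rho$. For the last entry we use $217/141>20/13$. □

**Lemma 5.** *Suppose that $S$ has exactly one large size $L$.*

(a) *If $S=\{L,t,u\}$ with $t$ and $u$ small, then $S$ has a plan of ratio at most $3/2$.*

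(b) *If no size of $S$ in $(\frac13,\frac38)$ fits with $L$, then $S$ has a plan of ratio at most $217/141$.*

*Proof.* Let $\rho$ be the claimed bound and $y=1-L<\frac12$. Split every $x\ne L$ with count $c_x=\lfloor y/x\rfloor$. Use the standard weights, except in (a) when $\{K_t,K_u\}=\{3,4\}$, where we use the rounded weights. Take the plan

$$\sum_x b_x[K_x\times x]+\Bigl(1[L]\vee\sum_x r_x[c_x\times x]\Bigr).$$

Its value is $\max\{n_L+b(\boldsymbol v),\rho w(\boldsymbol v)\}$, where $\boldsymbol v$ consists of the items other than $L$. It remains to show that $b(\boldsymbol v)\le\rho-1$ whenever $|\boldsymbol v|\le y$.

(a) Let $t>u$. If $\boldsymbol v$ contains only one size, then (1) suffices. If $t\le y/2$, then Lemma 2(d) suffices. Otherwise $\boldsymbol v$ consists of one item $t$ and $m\ge1$ items $u$, where $mu<y/2$. Hence $K_u\ge4m$ and $c_u\ge2m$. If $K_t\ge4$, then $b(\boldsymbol v)\le\frac14+\frac14$.

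Let $K_t=3$. Then $b_t\le\frac5{16}$, and we need $mb_u\le\frac3{16}$. With $z=K_u+1$, the inequality $m\beta(K_u,2m)\le\frac3{16}$ reads

$$3z^2-(22m+3)z+48m^2\ge0 .$$

For $m\ge2$, the left side is at least $3(z-4m)^2$. For $m=1$, it equals $(z-3)(3z-16)$, which is positive when $K_u\ge5$. Finally, if $K_u=4$, then $m=1$ and the rounded weight gives $b_u=\frac18$.

(b) At most one item $x$ of $\boldsymbol v$ has $c_x=1$. Every other item $z$ has $b_z\le z$. If there is no such $x$, or if $K_x\ge4$, then Lemma 2(c) gives $b(\boldsymbol v)<\frac12+\frac{2-\rho}{15}<0.531$.

If $K_x=3$, then $b_x-x<0.058$. If $K_x=2$, then $x\ge\frac38$ and $b_x-x=1-(\rho+1)x<0.048$. So we may assume that $y>0.48$. Lemma 2(d) now gives

$$b_z\le0.86z\quad(z\le0.16),\qquad b_z\le0.74z\quad(z\le0.09).$$

If $K_x=2$, the other items have total size below $\frac18$. Hence $b(\boldsymbol v)\le1-\frac38\rho+\frac{0.86}8<0.531$.

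If $K_x=3$, then $b_x\le\gamma(1)$ and the other items have total size below $\frac14$. It suffices to show that they contribute at most $0.23$. This is clear if none of them exceeds $0.16$. Otherwise exactly one of them, $z$, does, and they contribute at most $b_z+0.74(\frac14-z)$. For $z\le\frac16$, $K_z=5$, and $K_z=4$, this is at most

$$\tfrac16+\tfrac{0.74}{12},\qquad\beta(5,2)+\tfrac{0.74}{12},\qquad\beta(4,2)+\tfrac{0.74}{20},$$

respectively. Each of these is below $0.23$. □

### 3.3 Proofs for One Medium Size and Two Small Sizes

Throughout this subsection, $\rho=217/141$ and $S$ consists of

- one medium size $s<\frac38$,
- two small sizes $t>u$ with $u\le\frac14$, and
- any number of large sizes, each of which fits with $s$.

Put

$$p=1-2s\in(\tfrac14,\tfrac13),\quad k=K_t,\quad K=K_u,\quad c=\lfloor p/u\rfloor\ge1,\quad c_t=\lfloor p/t\rfloor .$$

Every large size is at most $1-s<2s$, and so it leaves room at least $p$.

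For a pattern, let $n_L$ be its total number of large items. Let $\boldsymbol v=(j,m)$ be its small part, with $j$ items $t$ and $m$ items $u$. If the pattern contains a big item, then $|\boldsymbol v|<1-n_s/3-n_L/2$, and therefore

$$1.65|\boldsymbol v|+0.43n_s+0.62n_L<1.53<\rho. \tag{3}$$

We call $S$ *critical* if $k=6$, $t\le p/2$, $p>0.3$, and $K\ge42$. The lower bound instance is critical. We treat the other sets first.

**Rates for a set that is not critical.** Split $u$ with count $c$ and the standard weight. Since $K\ge3c$, we have $cb_u\le\gamma(c)$. For $t\le p$, put $g=\lfloor(p-t)/u\rfloor$. Give $t$ the leaves

$$b_t[k\times t],\qquad r_t[c_t\times t],\qquad\lambda[2\times t],\qquad\mu[\kappa\times t].$$

The rates are as follows, and those not mentioned are zero.

- *Case 1: $t>p$.* Here $k=3$. Set $b_t=\gamma(1)$, $\mu=\frac\rho4-\gamma(1)$, and $\kappa=1$.
- *Case 2: $k=3$ and $t\le p$.* Set $b_t=\gamma(1)-\frac\lambda2$ and $r_t=\frac\rho4-\gamma(1)-\frac\lambda2$, where
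$$\tfrac\lambda2=\max\{0,\ \gamma(1)+(c+g)b_u-(3\rho-4)\}.$$
- *Case 3: $k=4$.* Set $b_t=0.224$, $r_t=0.062$, $\mu=0.021$, and $\kappa=2$.
- *Case 4: $k\ge5$ and $t>p/2$.* Split $t$ with count $c_t=1$ and the standard weight.
- *Case 5: $t\le p/2$.* Split $t$ with count $c_t$ and the standard weight. As the only exception, if $(k,K,c)=(7,24,8)$, use the rounded weights for both $t$ and $u$.

In Case 2, $g=0$ implies $\lambda=0$, since $2\gamma(1)<3\rho-4$. If $g\ge1$, then $t>\frac34p$ gives $c\ge4g\ge4$. Hence

$$\tfrac\lambda2\le\gamma(1)+\tfrac54\gamma(4)-(3\rho-4)<0.02 .$$

Thus, in all cases, the rates are nonnegative, $\lambda<0.04$, and $\mu<0.08$. Substitution gives $kb_t+c_tr_t+2\lambda+\kappa\mu=1$ and $b_t+r_t+\lambda+\mu\le\rho w_t$, where $w_t=t$ in Cases 1–3. Since $w_x\le\frac{25}{24}x$, every pattern $\boldsymbol v$ satisfies

$$G(\boldsymbol v):=b(\boldsymbol v)+r(\boldsymbol v)+(\lambda+\mu)j\le\min\{\rho,\ 1.65|\boldsymbol v|\}. \tag{4}$$

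In Case 5 we also have $b_t\le t$ and $b_u\le u$. This is Lemma 2(d) for the standard weights. For the rounded weights, $b_t=\beta(7,2)$ and $b_u=(1-\rho/3)/16<0.0305$.

Define

$$A=\max\{b(\boldsymbol v)\mid|\boldsymbol v|\le p/2\},\qquad D=\max\{b(\boldsymbol v)+\mu j\mid|\boldsymbol v|\le p\}.$$

These will be the costs of the small items next to a large and a medium item, and next to two medium items, respectively.

**Lemma 6.** *If $S$ is not critical, then $2A+D\le3\rho-4$.*

*Proof.* In Cases 1–4 we have $t>p/2$, so $A=\lfloor c/2\rfloor b_u\le\gamma(2)/2$. If $D$ is attained with $j=0$, then $2A+D\le\gamma(2)+\gamma(1)<3\rho-4$. This settles Case 1. In Cases 2–4 it remains to prove

$$b_t+\mu+(2\lfloor c/2\rfloor+g)b_u\le3\rho-4 .$$

*Case 2.* This holds by the choice of $\lambda$.

*Case 3.* Since $b_t+\mu=0.245$, it suffices to bound the last term by $0.37$. From $p-t<\frac25p$ we get $5g\le2c+1$.

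- If $c=1$, the term is zero.
- If $c=2$ and $g=0$, it is at most $\gamma(2)$.
- If $c=2$ and $g=1$, then $u<\frac2{15}$ and $K\ge7$. The term is at most $3\beta(7,2)$.
- If $3\le c\le5$, it is at most $\frac54cb_u\le\frac54\gamma(3)$.
- If $c\ge6$, it is at most $\frac{43}{30}\gamma(6)$.

All these numbers are below $0.37$.

*Case 4.* Here $g\le\lfloor c/2\rfloor$, and $\beta(5,1)+\frac32\gamma(2)<0.607$.

*Case 5.* We have $2A+D\le2p$, so we may assume that $p>0.3$. If $c_t\ge3$, Lemma 2(d) gives

$$2A+D\le\frac{2p(1-\frac34\rho p)}{1-p}\le1-\frac\rho4<3\rho-4,$$

because the middle expression increases for $p\le\frac13$.

So let $c_t=2$, that is, $p/3<t\le p/2$. Then $k\ge6$. If $c\le5$, then $t+u>p/2$, and hence $A\le\gamma(2)/2$. It follows that $2A+D\le\gamma(2)+\frac13<0.614$.

Now let $c\ge6$. Put $m_1=\lfloor(p/2-t)/u\rfloor$ and $m_2=\lfloor(p-2t)/u\rfloor$, and let

$$T_1=2b_t+2m_1b_u,\qquad T_2=2b_t+m_2b_u .$$

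Then $T_1\le T_2<\frac13$ and $2A\le\max\{T_1,\gamma(6)\}$. A vector $(1,m)$ of size at most $p$ has $2mu\le p+(p-2t)$, and so $2m\le m_2+c+1$. Since $(c+1)b_u\le\frac76\gamma(6)<0.3$, we obtain $D\le\max\{T_2,0.3\}$. It is therefore enough to prove

$$T_1+T_2=4b_t+(2m_1+m_2)b_u\le3\rho-4. \tag{5}$$

Indeed, (5) implies $T_1<0.309$, and then the other three combinations are below $0.617$ as well.

If $k\ge8$, then $2m_1\le m_2\le c/3$. The left side of (5) is at most $4\beta(8,2)+\frac23\gamma(6)<0.611$.

If $k=6$, then $K\le41$, since $S$ is not critical. From $p-2t<\frac1{21}$ and $u>\frac1{42}$ we get $m_1=0$ and $m_2\le1$. The left side is at most $2\gamma(2)+\frac16\gamma(6)<0.604$.

If $k=7$, then $4b_t\le0.4924$. Also $t>\frac38p$, so $2m_1+m_2\le2\lfloor c/8\rfloor+\lfloor c/4\rfloor$. Hence $(2m_1+m_2)b_u$ is at most

- $\frac12\gamma(16)$ if $c\ge16$;
- $\frac49\gamma(6)$ if $6\le c\le15$ and $c\ne8$;
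- $4\beta(25,8)$ if $c=8$ and $K\ge25$;
- $4\times0.0305$ if $c=8$ and $K=24$, by the rounded weight.

Each of these is at most $0.1244$, which proves (5). □

Let $\Lambda$ be the set of large sizes that fit with $\kappa$ items $t$. If $\mu=0$, let $\Lambda$ be empty.

**Lemma 7.** *Suppose that $S$ is not critical and that $\boldsymbol v=(j,m)$ fits with a large size $L$. Then $b(\boldsymbol v)+\lambda j\le\rho-1$. If $L\notin\Lambda$, then also $b(\boldsymbol v)+(\lambda+\mu)j\le\rho-1$.*

*Proof.* If $j=0$, or in Case 5, both expressions are at most $\frac12$. So let $j\ge1$.

*Cases 1 and 2.* In Case 1 every large size is in $\Lambda$, and in Case 2 we have $\mu=0$. Thus only the first claim needs proof. We have $j=1$ and $mu<\frac14$, so $K\ge4m$ and $c\ge m$. If $\lambda=0$, Lemma 2(b) gives $b(\boldsymbol v)\le\gamma(1)+\beta(4,1)\le0.5385$.

If $\lambda>0$, then $c\ge4$. Moreover, $mu<t$ gives $g+m\le c$. Hence

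$$b(\boldsymbol v)+\lambda=2\gamma(1)+(c+g+m)b_u-(3\rho-4)\le2\gamma(1)+2\gamma(4)-0.617\le0.525 .$$

*Case 3.* If $L\notin\Lambda$, then $j=1$ and $mu<t\le\frac14$. So $b(\boldsymbol v)+\mu\le0.245+\frac14$.

Let $L\in\Lambda$. If $j=2$, then $mu<\frac1{10}$, so $K\ge10m$ and $c\ge2m$. Thus $b(\boldsymbol v)\le0.448+\beta(10,2)\le0.5381$.

If $j=1$, then $mu<0.3$. We have $mb_u\le0.3$ if $c\ge2$ or $m\le1$. Otherwise $u>\frac18$, $m=2$, and $K\ge6$, so $mb_u\le2\beta(6,1)$. In either situation $b(\boldsymbol v)\le0.5362$.

*Case 4.* If $k=5$, then (1) gives

$$b(\boldsymbol v)\le\max\{\beta(5,1)+\tfrac13,\ 2\beta(5,1)+\tfrac16\}<0.5385 .$$

Let $k\ge6$. Items with count one exceed $\frac18$, so $\boldsymbol v$ has at most three of them. If at most two of them have $K_x=6$, then Lemma 2(c) and (d) give

$$b(\boldsymbol v)<\tfrac12+(2-\rho)\bigl(\tfrac2{35}+\tfrac1{48}\bigr)<0.536 .$$

Otherwise the remaining items have total size below $\frac1{14}$. Their counts are at least three, so they satisfy $b_x\le0.95x$ by Lemma 2(d) and $p>\frac14$. Hence $b(\boldsymbol v)\le3\beta(6,1)+\frac{0.95}{14}<0.537$. □

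**Lemma 8.** *If $S$ is not critical, then it has a plan of ratio at most $\rho$.*

*Proof.* Doubling a vector shows that $D\ge2A$. So $A\le\frac34\rho-1$ by Lemma 6. Set

$$\sigma=\min\{\rho-1-A,\ 0.46\}\ge\rho/4,\qquad f=1-2\sigma\in[0.08,0.24].$$

Give $s$ the leaves $f[s]$ and $\sigma[2\times s]$. Give each $L\in\Lambda$ the leaves $f[L]$, $2\mu[L]$, and $(2\sigma-2\mu)[L]$. Give each other large size the leaves $f[L]$ and $2\sigma[L]$. The plan is the sum of $b_t[k\times t]$, $b_u[K\times u]$, and the three joins

$$f[s]\vee\Bigl(\sum_Lf[L]+\lambda[2\times t]\Bigr),\qquad\Bigl(\sum_{L\in\Lambda}2\mu[L]\Bigr)\vee\mu[\kappa\times t],$$

$$\Bigl(\sigma[2\times s]+\sum_{L\in\Lambda}(2\sigma-2\mu)[L]+\sum_{L\notin\Lambda}2\sigma[L]\Bigr)\vee\bigl(r_t[c_t\times t]+r_u[c\times u]\bigr),$$

where leaves of rate zero are omitted. All heights are at most one. For the first join, note that $\lambda>0$ implies $s+2t\le s+2p<1$.

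With $n_\Lambda$ counting the items whose sizes are in $\Lambda$, the value is

$$F=b(\boldsymbol v)+\max\{fn_s,fn_L+\lambda j\}+\max\{2\mu n_\Lambda,\mu j\}+\max\{\sigma n_s+2\sigma n_L-2\mu n_\Lambda,\ r(\boldsymbol v)\}.$$

A pattern without big items has $F=G(\boldsymbol v)\le\rho$. Now consider a pattern with a big item. If the last maximum equals $r(\boldsymbol v)$, then $F\le G(\boldsymbol v)+fn_s+(f+2\mu)n_L<\rho$ by (3) and (4). Otherwise there are four possibilities.

*One large and one medium item.* Here $|\boldsymbol v|<p/2$, so $\lambda j=\mu j=0$. Thus $F\le1+\sigma+A\le\rho$.

*Two medium items.* Here $\lambda j\le2f$, so $F\le2-2\sigma+D$. If $\sigma=\rho-1-A$, this is at most $\rho$ by Lemma 6. Otherwise $\sigma=0.46$. In Cases 2–5 we have $b_t+\mu\le1/k$, and in Case 1 no item $t$ contributes to $D$. Hence $D<\frac43p$ by (1), and $F<1.08+\frac49<\rho$.

*One large item only.* We have $j\le2$ if $\mu>0$. So $F=1+b(\boldsymbol v)+\lambda j$, with the additional term $\mu j$ if $L\notin\Lambda$. Lemma 7 applies.

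*One medium item only.* We have $j\le2$ if $\lambda>0$, so $\lambda j\le f$. Thus $F=1-\sigma+b(\boldsymbol v)+\mu j$, where $|\boldsymbol v|<\frac23$. In Cases 2–5, (1) gives $F\le1-\frac\rho4+\frac89<\rho$. In Case 1, the quantity $b(\boldsymbol v)+\mu j$ is at most $\frac89$, $\frac\rho4+\frac12$, and $\frac\rho2+\frac16$ for $j=0,1,2$, respectively. Moreover, $A\le\gamma(2)/2$ gives $\sigma\ge0.3989$. Hence $F<1.538$. □

For a critical set we also use the room that is left next to six items $t$.

**Lemma 9.** *If $S$ is critical, then it has a plan of ratio at most $\rho$.*

*Proof.* Set $\sigma=\rho/4$, $f=1-2\sigma$, and

$$a=\frac{7-\rho}6=\frac{385}{423},\qquad b_u=\frac aK,\qquad b_t=\frac{673}{5076},\qquad r_t=\frac{519}{5076}.$$

These numbers satisfy

$$6b_t+2r_t=1,\qquad6(b_t+r_t)+\frac a7=\rho,\qquad b_t+\frac a{42}=\frac34\rho-1. \tag{6}$$

Let $h=\lfloor(1-6t)/u\rfloor$. Then $h\le K/7$, while $c>pK-1>0.276K$. Define $r_1,r_2\ge0$ by

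$$r_1+r_2=\frac{\rho-a}K,\qquad r_2=\frac{\rho-a}K\cdot\frac{K/7-h}{c-h}.$$

Then $Kb_u+hr_1+cr_2=a+(\rho-a)/7=1$.

Let $H$ be the expression $\frac\sigma2[2\times s]+\sum_L\sigma[L]$. It has height $2s$ and value $U=\frac\sigma2n_s+\sigma n_L$. The plan uses two copies of $H$:

$$b_u[K\times u]+\Bigl(f[s]\vee\sum_Lf[L]\Bigr)+\Bigl(H\vee\bigl(r_t[2\times t]+r_2[c\times u]\bigr)\Bigr)+\Bigl(\bigl(H+b_t[6\times t]\bigr)\vee r_1[h\times u]\Bigr).$$

Its height is at most one, since $2t\le p$, $cu\le p$, and $hu\le1-6t<p$. Its value is

$$F=b_um+f\max\{n_s,n_L\}+\max\{U,\ r_tj+r_2m\}+\max\{U+b_tj,\ r_1m\}.$$

*Patterns without big items.* With $\omega=b_u+r_2$, the value is

$$G(\boldsymbol v)=\max\{(b_t+r_t)j+\omega m,\ \ r_tj+\rho m/K\}.$$

We have $b_t+r_t<0.2349<1.65t$ and $\omega\le\rho/K<1.65u$. Hence $G(\boldsymbol v)\le1.65|\boldsymbol v|$.

The second term of $G$ is at most $\rho$ for $j=0$. For $j\ge1$ it is at most $0.103j+1.65(1-j/7)<\rho$.

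For the first term, note that $K\omega\le a+(\rho-a)/(7\times0.276)<1.236$. So $\omega<1.27u$. For $j\le5$, the first term is at most $0.2349j+1.27(1-j/7)<1.538$. For $j=6$ we have $m\le h$. Since $h/(c-h)<1.1$ and $1.1(\rho-a)<a$, we get $hr_2\le a(\frac17-\frac hK)$. Thus $h\omega\le a/7$, and the first term is at most $\rho$ by (6).

*Patterns with a big item.* If one of the last two maxima in $F$ is attained by its second argument, then

$$F\le G(\boldsymbol v)+f\max\{n_s,n_L\}+U\le G(\boldsymbol v)+0.43n_s+0.62n_L,$$

and (3) applies. Otherwise $F=b(\boldsymbol v)+f\max\{n_s,n_L\}+2U$.

Since $b_t<t$ and $b_u<u$, a pattern with exactly one big item has $F\le\max\{1+\frac12,\ 1-\sigma+\frac23\}<\rho$. For patterns with two big items, it suffices to prove

$$b(\boldsymbol v)\le\tfrac34\rho-1\quad\text{if }|\boldsymbol v|<\tfrac16,\qquad b(\boldsymbol v)\le\tfrac32\rho-2\quad\text{if }|\boldsymbol v|<\tfrac13 .$$

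In the first inequality, $j=0$ gives $b(\boldsymbol v)\le a/6<\frac34\rho-1$. For $j=1$ we have $m\le K/42$, and (6) applies. In the second inequality, $j=0$ and $j=2$ give $m\le K/3$ and $m\le K/21$, and hence exactly twice these bounds.

It remains to treat $j=1$ in the second inequality. Then $mu<\frac4{21}$, so $21m\le4K+3$. For $42\le K\le56$, the number $4K+3$ is not divisible by $21$, so $21m\le4K+2$. It follows that $m/K\le\frac{11}{57}$ for all $K\ge42$. Therefore

$$b(\boldsymbol v)\le b_t+\tfrac{11}{57}a<0.3083<\tfrac32\rho-2 .\qquad\square$$

### 3.4 Proof of Theorem 1

By Lemma 1 it suffices to find a plan. By Lemma 3 we may assume that $S$ has a large size, that all its large sizes are below $\frac23$, and that its smallest size is at most $\frac14$. If $S$ has exactly one small size, then Lemma 4 gives the required bound. So suppose that it has at least two.

If $|S|=3$, then Lemma 5(a) applies. If $|S|=4$, there are three possibilities.

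- $S$ has one large size and three small sizes. Lemma 5(b) applies.
- $S$ has one large size $L$, one medium size $s$, and two small sizes. If $s\ge\frac38$ or $L+s>1$, then Lemma 5(b) applies. Otherwise Lemma 8 or Lemma 9 applies.
- $S$ has two large sizes and two small sizes. Add a size $s\in(\frac13,\frac38)$ that fits with each large size. Apply Lemma 8 or Lemma 9, and delete the leaves of $s$. □

## 4. Lower Bounds

### 4.1 Arbitrary Online Algorithms

The first assertion of the next theorem is due to Yao [5] and van Vliet [6].

**Theorem 2.** *There are sets of three and four sizes with $R(S)\ge3/2$ and $R(S)\ge217/141$, respectively. Complement-closed sets of three and four sizes come arbitrarily close to these bounds.*

*Proof.* Take the sizes $u$, $\frac17+\varepsilon$, $\frac13+\varepsilon$, $\frac12+\varepsilon$, and integers $M,N$, in one of two ways:

- $M=N=1$ and $u=\frac1{43}+\varepsilon$, with $\varepsilon>0$ sufficiently small;
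- $u=\varepsilon=\frac1{42N}$ and $M=N-3$, with $N$ large. This set is complement-closed.

In both ways $K_u=42N$. Let $n$ be a multiple of $42$. Present $Mn$ items $u$, and then $n$ items of each other size, in increasing order of size. After the four batches, the optimum is at most $n/42$, $n/6$, $n/2$, and $n$, respectively.

Give the four sizes the weights $1/N,6,12,12$. Consider a bin with $i_1,i_2,i_3$ items of the last three sizes, and put $z=1-i_1/7-i_2/3-i_3/2$. The bin has fewer than $(42N+1)z$ items $u$. Since $42Nz$ is an integer, it has at most $42Nz$ of them. Hence its weight is at most $42$. If it has no item $u$, its weight is a multiple of six below $42$.

Thus bins opened in the four batches have final weights at most $42$, $36$, $24$, and $12$, respectively. Writing $ALG_i$ for the number of bins after batch $i$, we obtain

$$\Bigl(30+\frac MN\Bigr)n\le6ALG_1+12(ALG_2+ALG_3+ALG_4)\le\frac{141}7R_{ALG}\,n+o(n).$$

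This proves the claims for four sizes.

For three sizes, omit $\frac17+\varepsilon$. Take either $M=N=1$ and $u=\frac17+\varepsilon$, or $u=\varepsilon=\frac1{6N}$ and $M=N-2$. With the weights $1/N,2,2$, the bin weights are at most $6,4,2$, and the optima are at most $n/6,n/2,n$. The same argument gives $4+M/N\le\frac{10}3R_{ALG}$. □

Theorems 1 and 2 together give the exact values.

**Corollary 1.** *We have $R_3=3/2$ and $R_4=217/141$. These values do not change if the sets are required to be complement-closed, or the algorithms to be max-linear, or both.*

### 4.2 Algorithm DAR

Algorithm DAR has one group of bins for each full pattern $\boldsymbol p^{(i)}$. By [1, Sect. 4.2], its number of bins is $\Phi(\boldsymbol n)+O(1)$, where

$$\Phi(\boldsymbol n)=\sum_i\max_{x\in S}a_{i,x}n_x,\qquad a_{i,x}\ge0,\qquad\sum_ia_{i,x}p^{(i)}_x=1\quad(x\in S). \tag{7}$$

The coefficients are determined by the parameter, and $a_{i,x}=0$ if $p^{(i)}_x=0$. Our proof uses only these properties. It therefore remains valid if the proportions are chosen independently for each size.

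**Theorem 3.** *Let $B\ge24$ be a multiple of six and $u=1/B$. Consider the complement-closed sets*

$$S_3=\{u,\ \tfrac13+u,\ \tfrac12+u\},\qquad S_4=S_3\cup\{\tfrac12+2u\}.$$

*For every parameter, $(1+3u)R_{DAR}\ge32/21$ on $S_3$, and $(1+3u)R_{DAR}\ge21/13$ on $S_4$.*

*Proof.* Write $s=\frac13+u$ and $L=\frac12+u$. A full pattern is determined by its big items. For $S_3$, number the groups $0,\dots,4$ according to the big parts $\emptyset$, $\{s\}$, $\{s,s\}$, $\{L\}$, $\{L,s\}$. Put $x_i=Ba_{i,u}$ and $y_i=a_{i,s}$. By (7),

$$x_0+\tfrac23x_1+\tfrac13x_2+\tfrac12x_3+\tfrac16x_4\ge1,\qquad y_1+2y_2+y_4=1. \tag{8}$$

Repeating a pattern shows that $\Phi$ is at most $R_{DAR}$ on it. In particular, $\sum_ix_i\le R_{DAR}$. The items $u$ in the full patterns have total sizes $1,\frac23,\frac13,\frac12,\frac16$, up to an error of at most $3u$. Replacing the actual totals by these numbers increases $\Phi$ by at most $3uR_{DAR}$.

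Put $R'=(1+3u)R_{DAR}$. Choosing one term in each maximum, for the full patterns $0$, $2$, $4$, and $3$ in turn, gives

$$\begin{aligned}
x_0+x_1+x_2+x_3+x_4&\le R',\\
\tfrac13(x_0+x_3)+2(y_1+y_2+y_4)&\le R',\\
\tfrac16(x_0+x_1)+y_2+1&\le R',\\
\tfrac12(x_0+x_1+x_2)+1&\le R'.
\end{aligned}$$

Add these inequalities with the multipliers $\frac12,3,6,1$. By (8) we get $16\le\frac{21}2R'$, as claimed.

For $S_4$, groups 3 and 4 each have two versions, one for each large size. Let $x_3$, $x_4$, and $y_4$ denote the sums over both versions. Then (8) and $\sum_ix_i\le R_{DAR}$ still hold.

Evaluate $\Phi$ on a full pattern that contains $s$ and one large size, with the total size of the items $u$ replaced by $\frac16$. The two groups of that large size contribute at least one in total. In the groups of the other large size, choose the term of $u$ in group 3 and the term of $s$ in group 4. Group 1 contributes $\max\{x_1/6,y_1\}\ge x_1/12+y_1/2$. Averaging over the two large sizes, we obtain

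$$R'\ge1+\frac{y_1+2y_2+y_4}2+\frac{2x_0+x_1+x_3}{12}.$$

Adding $\frac1{12}R'\ge\frac1{12}\sum_ix_i$ and using (8) gives

$$\frac{13}{12}R'\ge\frac32+\frac{3x_0+2x_1+x_2+2x_3+x_4}{12}\ge\frac74 .\qquad\square$$

## 5. Concluding Remarks

We have determined the optimal worst-case ratios for three and four known item sizes. As a consequence, a lower bound proved on a fixed set of sizes needs at least four sizes to exceed $3/2$, and at least five to exceed $217/141$. Five sizes do suffice for the latter, since the construction of van Vliet [6] gives $R_5>1.5401$.

The value of $R_5$ is left open. So is the largest number of sizes for which max-linear algorithms are optimal in the worst case. Our proof for four sizes uses the fact that, when a small size is present, there cannot be both two large sizes and two medium sizes. A proof for five sizes would have to handle that combination.
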